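# A Short Proof of the Expected Convergence Rates of SGD for Convex Objective Functions with Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of van Dijk, Nguyen, Nguyen and Phan on Stochastic Gradient Descent (SGD) for convex objective functions with curvature $h\in(0,1]$. We prove it by a single induction, based on the convexity of the claimed bound as a function of the iteration count. The printed statement has two slips in its constants, and we show by example that both must be corrected. We prove the corrected statement for every $h$, under the original assumptions and with smaller constants.

## 1. Introduction

Many learning tasks take the form

$$\min_{w\in\mathbb R^d}\ \{F(w)=\mathbb E[f(w;\xi)]\},$$

where $\xi$ is a random sample. The standard method for such tasks is SGD (Robbins & Monro, 1951).

> **Algorithm 1 (SGD).** Start from $w_0$. For $t=0,1,\dots$, draw a copy $\xi_t$ of $\xi$ independently of the past, and set $w_{t+1}=w_t-\eta_t\nabla f(w_t;\xi_t)$.

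The classical rates are $O(1/t)$ under strong convexity and $O(1/\sqrt t)$ under convexity (Nemirovski et al., 2009). Van Dijk et al. (2019), cited below as [DNNP], connect these cases through a curvature parameter $h$. Their main result, Theorem 3, bounds the expected squared distance to the minimizers by $O(t^{-h/(2-h)})$ and the averaged objective gap by $O(t^{-1/(2-h)})$, with explicit constants.

Their proof unrolls a recurrence into a sum of products, estimates the sum by integrals, and compares the result with the solution of a differential equation. The shortest alternative we know uses the non-asymptotic Chung lemma of Jiang et al. (2024). That lemma handles the noise term by convexity. It still estimates a product for the initial error, using exponentials and an integral, and it requires nonnegative coefficients. We apply convexity to the entire bound, which removes these steps and this requirement.

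Our assumptions are those of [DNNP].

**Assumption 1 ($L$-smooth).** For each $\xi$, the gradient of $f(\cdot;\xi)$ is $L$-Lipschitz.

**Assumption 2 (convex).** For each $\xi$, the function $f(\cdot;\xi)$ is convex.

We use one outside result (Nesterov, 2004, Theorem 2.1.5). A convex function $\phi$ on $\mathbb R^d$ with $L$-Lipschitz gradient satisfies, for all $w,w'$,

$$\langle\nabla\phi(w),w-w'\rangle\ge\phi(w)-\phi(w')+\frac1{2L}\|\nabla\phi(w)-\nabla\phi(w')\|^2.\tag{1}$$

**Contributions and Outline.**

1- We derive both rates (Theorem 1, Sec. 4) from two known inequalities, reproved as Lemma 1 (Sec. 2) and Lemma 2 (Sec. 3), and one induction (Lemma 3).

2- We prove that the step size is within a factor 2 of optimal for the recurrence of [DNNP] (Lemma 4).

3- We show that the printed theorem is false without two corrections: a factor $1/h$ in the bounds and an exponent in the step size offset. Sec. 4 compares the statements, and supplemental material C gives the examples.

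## 2. Convex Optimization

**Assumption 3 (minimum attained).** The set $\mathcal W^*$ of minimizers of $F$ is nonempty.

**Assumption 4 (finite $N$).** $N=\sup_{w_*\in\mathcal W^*}\mathbb E\|\nabla f(w_*;\xi)\|^2<\infty$.

Assumptions 1–4 are in force throughout. Write $F_{min}$ for the minimum of $F$, and put

$$Y_t=\operatorname{dist}(w_t,\mathcal W^*)^2,\qquad E_t=F(w_t)-F_{min}.$$

We take $\mathbb E[Y_0]<\infty$, since the bounds are trivial otherwise.

**Lemma 1.** *If $0<\eta_t<1/L$, then*

$$\mathbb E[Y_{t+1}]+2\eta_t\mathbb E[E_t]\le\mathbb E[Y_t]+\frac{N\eta_t^2}{1-L\eta_t}.$$

This inequality is implicit in Cortild et al. (2025, Theorem 3.3). Supplemental material A derives it from (1) in a few lines.

## 3. Curvature

**Definition 1 ([DNNP]).** Let $\omega:[0,\infty)\to[0,\infty)$ be concave, with $\omega'>0$ on $(0,\infty)$. The function $F$ is *$\omega$-convex* over a convex set $\mathcal B\supseteq\mathcal W^*$ if

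$$\operatorname{dist}(w,\mathcal W^*)^2\le\omega(F(w)-F_{min})\quad\text{for all }w\in\mathcal B.$$

The associated function $v$ is

$$v(\eta)=\sup\Big\{\frac1{\omega'(x)}\ :\ x>0,\ \frac{\omega(x)}{\omega'(x)}-x\le\eta\Big\}.$$

The curvature hypothesis of their theorem is that $F$ is $\omega$-convex over $\mathcal B$ with

$$v(\eta)=\beta h\eta^{1-h}\quad\text{for }0<\eta\le r,\tag{2}$$

where $h\in(0,1]$, $\beta>0$ and $r\in(0,\infty]$. For instance, substitution shows that

$$\omega(x)=\frac{(x/h)^h}{\beta h(1-h)^{1-h}}\tag{3}$$

gives (2) with $r=\infty$, where $0^0=1$. If $\omega$ has this form only near zero, then (2) holds for some $r>0$.

**Assumption 5 ($\mathcal B$-bounded).** The iterates lie in $\mathcal B$ almost surely.

The bounds of Theorem 1 at time $t$ need this only for $w_0,\dots,w_t$. The next lemma is the pointwise form of Corollary 1 of [DNNP].

**Lemma 2.** *Under (2) and Assumption 5, $\ \beta h\eta^{1-h}Y_t\le\eta+E_t$ for $0<\eta\le r$.*

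*Proof.* By concavity, $Y_t\le\omega(E_t)\le\omega(x)+\omega'(x)(E_t-x)$. Divide by $\omega'(x)$ and take the supremum over the $x$ allowed in the definition of $v(\eta)$. ∎

## 4. Expected Convergence Rate

Fix $\Delta>0$. For real $t\ge0$, define the step size

$$\eta_t=\Big(\frac{2}{\beta(2-h)(t+\Delta)}\Big)^{1/(2-h)}\tag{4}$$

and the functions

$$C(t)=\frac2\beta\eta_t^h,\qquad D(t)=\Big(\frac{\eta_t}{\eta_0}\Big)^{2h}=\Big(\frac{\Delta}{t+\Delta}\Big)^{2h/(2-h)},\qquad m_t=\beta h\eta_t^{2-h}.$$

Both $C$ and $D$ are positive multiples of negative powers of $t+\Delta$, so they are convex and decreasing. Since $\frac{d}{dt}\eta_t=-\frac\beta2\eta_t^{3-h}$, we have

$$C'(t)=-h\eta_t^2,\qquad m_tC(t)=2h\eta_t^2,\qquad D'(t)=-m_tD(t).\tag{5}$$

The following lemma is the core of the proof. We write $x_+=\max\{x,0\}$.

**Lemma 3.** *Let $\theta\ge1$ and $K>0$. Suppose that the numbers $y_t\ge0$ satisfy*

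$$y_{t+1}\le(1-\theta m_t)_+\,y_t+K\eta_t^2.$$

*Then $y_t\le U(t):=P\,C(t)+Q\,D(t)$, where*

$$P=\frac{K}{h(2\theta-1)},\qquad Q=y_0+\frac{K\eta_0^2}{D(1)}.$$

*Proof.* By (5),

$$U'(t)+\theta m_tU(t)=K\eta_t^2+(\theta-1)Qm_tD(t)\ge K\eta_t^2.$$

The convex function $U$ lies above its tangent, so

$$U(t+1)\ge U(t)+U'(t)\ge(1-\theta m_t)U(t)+K\eta_t^2.$$

Also, $\frac{1+\Delta}{t+1+\Delta}\ge\frac{\Delta}{t+\Delta}$ and $h\le1$ give

$$U(t+1)\ge K\eta_0^2\,\frac{D(t+1)}{D(1)}\ge K\eta_0^2D(t)\ge K\eta_t^2.$$

Together these say that $U(t+1)\ge(1-\theta m_t)_+U(t)+K\eta_t^2$. Since $U(0)\ge y_0$, the claim follows by induction. ∎

[DNNP] call (4) close to optimal in the sense that no other step size improves the bound from their recurrence by more than a factor 2 asymptotically. They argue this for an integral approximation. We state it for the recurrence itself and prove it in supplemental material B. The rates do not depend on it.

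**Lemma 4.** *Let $K>0$ and $x_0>0$. For step sizes $\gamma_t\ge0$, define*

$$x_{t+1}=(1-\beta h\gamma_t^{2-h})_+\,x_t+K\gamma_t^2.$$

*The choice $\gamma_t=\eta_t$ gives $\limsup x_t/C(t)\le K/h$. Every choice gives $\liminf x_t/C(t)\ge K/(2h)$.*

We now derive the rates. Suppose that $\eta_0\le\min\{1/(2L),r\}$, and put $y_t=\mathbb E[Y_t]$. By Lemma 1,

$$y_{t+1}+2\eta_t\mathbb E[E_t]\le y_t+2N\eta_t^2.\tag{6}$$

In particular, all these expectations are finite. Lemma 2 with $\eta=\eta_t/2$ gives $2\eta_tE_t\ge2^hm_tY_t-\eta_t^2$. Hence

$$y_{t+1}\le(1-2^hm_t)y_t+(2N+1)\eta_t^2,$$

and Lemma 3 yields $y_t\le U(t)$ with $\theta=2^h$ and $K=2N+1$.

Next, sum (6) over the iterations $t+1,\dots,2t$. The step sizes and $U$ decrease, and $t\eta_t^2\le(t+\Delta)\eta_t^2=C(t)/(2-h)\le C(t)$. Therefore

$$2\eta_{2t}\sum_{i=t+1}^{2t}\mathbb E[E_i]\le y_{t+1}+2Nt\eta_t^2\le U(t)+2N\,C(t).$$

We have obtained the main result.

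**Theorem 1.** *Let Assumptions 1–5 and the curvature hypothesis (2) hold. Run SGD with the step size (4), where $\eta_0\le\min\{1/(2L),r\}$, that is,*

$$\Delta\ge\frac{2\max\{2L,1/r\}^{2-h}}{\beta(2-h)}.\tag{7}$$

*This step size is close to optimal in the sense of Lemma 4. With*

$$A_h=\frac{2N+1}{h(2^{1+h}-1)},\qquad B=\mathbb E[Y_0]+\frac{(2N+1)\eta_0^2}{D(1)},$$

*we have, for $t\ge0$ and $t\ge1$ respectively,*

$$\mathbb E[Y_t]\le A_hC(t)+B\,D(t)=O\big(t^{-h/(2-h)}\big),\tag{8}$$

$$\frac1t\sum_{i=t+1}^{2t}\mathbb E[E_i]\le\frac{(2N+A_h)C(t)+B\,D(t)}{2t\,\eta_{2t}}=O\big(t^{-1/(2-h)}\big).\tag{9}$$

**Comparison with the printed statement.** In the notation of [DNNP], $e^{-M(t)}=D(t)$, $B'(2t+\Delta)^{1/(2-h)}=1/\eta_{2t}$ and $A'(t+\Delta)^{-h/(2-h)}=B'C(t)$. Their Theorem 3 therefore reads

$$\mathbb E[Y_t]\le A\,C(t)+B\,D(t),\qquad\frac1t\sum_{i=t+1}^{2t}\mathbb E[E_i]\le\frac{(2N+A)C(t)+B\,D(t)}{t\,\eta_{2t}},\tag{10}$$

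with $A=(2N+1)e^{\eta_0}$ and the same $B$. Two corrections are needed.

First, their supplement D simplifies $[h/(2-h)]^{h/(2-h)}(2/(\beta h))^{2/(2-h)}$ as if the powers of $h$ cancelled. These powers multiply to $1/h$, so $C$ in (10) should be $C/h$.

Second, their offset is the right side of (7) without the exponent $2-h$. That exponent is needed to obtain $\eta_0=\min\{1/(2L),r\}$, the value their proof prescribes.

Since $A_h\le(2N+1)/h\le A/h$, **Theorem 1 implies the corrected theorem for every $h\in(0,1]$.** It also removes the first correction for larger $h$. The function $h(2^{1+h}-1)$ is increasing, exceeds $1/2$ at $h=1/3$, and exceeds $1$ at $h=0.53$. Thus, under (7):

- the second bound in (10) holds as printed for $h\ge1/3$;
- both bounds in (10) hold as printed for $h\ge0.53$.

For a $\mu$-strongly convex $F$ we may take $h=1$, $\beta=\mu/2$ and $\eta_t=4/(\mu t+8L)$. Then

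$$\mathbb E[Y_t]\le\frac{2N+1}{3\mu}\cdot\frac{16}{\mu t+8L}+O(t^{-2}),$$

whose leading term is less than a third of the one in [DNNP]. Their other worked case, $h=1/2$, follows as printed from Corollary 1 in supplemental material C.

## 5. Conclusion

Both rates follow from one SGD step, a tangent to $\omega$, and a tangent to the bound itself, followed by a telescoping sum. The leading constant must grow like $1/h$ as $h\downarrow0$, as ours does. We have not determined the exact range of $h$ for which the uncorrected bounds (10) hold.

## References

Chung, K. L. On a stochastic approximation method. *Ann. Math. Statist.*, 25:463–483, 1954.

Cortild, D., Ketels, L., Peypouquet, J., and Garrigos, G. Bias-optimal bounds for stochastic gradient descent. arXiv:2505.17965, 2025.

[DNNP] van Dijk, M., Nguyen, L. M., Nguyen, P. H., and Phan, D. T. Characterization of convex objective functions and optimal expected convergence rates for SGD. *ICML*, 2019. arXiv:1810.04100.

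Fatkhullin, I., Etesami, J., He, N., and Kiyavash, N. Sharp analysis of stochastic optimization under global Kurdyka-Łojasiewicz inequality. arXiv:2210.01748, 2022.

Jiang, L., Li, X., Milzarek, A., and Qiu, J. A generalized version of Chung's lemma and its applications. arXiv:2406.05637, 2024.

Johnstone, P. R. and Moulin, P. Faster subgradient methods for functions with Hölderian growth. arXiv:1704.00196, 2017.

Nemirovski, A., Juditsky, A., Lan, G., and Shapiro, A. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 19:1574–1609, 2009.

Nesterov, Y. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

Ramdas, A. and Singh, A. Optimal rates for first-order stochastic convex optimization under Tsybakov noise condition. arXiv:1207.3012, 2012.

Robbins, H. and Monro, S. A stochastic approximation method. *Ann. Math. Statist.*, 22:400–407, 1951.

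---

# Supplementary Material

## A. Recurrence for One Iteration

*Proof of Lemma 1.* Let $w_*$ be the projection of $w_t$ onto the closed convex set $\mathcal W^*$. Put $g=\nabla f(w_t;\xi_t)$ and $g_*=\nabla f(w_*;\xi_t)$. By convexity of the squared norm,

$$\|g\|^2\le\frac{\|g-g_*\|^2}{L\eta_t}+\frac{\|g_*\|^2}{1-L\eta_t}.$$

When we combine this with (1), the terms in $\|g-g_*\|^2$ cancel:

$$\begin{aligned}Y_{t+1}&\le\|w_t-w_*-\eta_tg\|^2=Y_t-2\eta_t\langle g,w_t-w_*\rangle+\eta_t^2\|g\|^2\\&\le Y_t-2\eta_t\big[f(w_t;\xi_t)-f(w_*;\xi_t)\big]+\frac{\eta_t^2\|g_*\|^2}{1-L\eta_t}.\end{aligned}$$

Given $w_t$, the bracket has mean $E_t$ and $\|g_*\|^2$ has mean at most $N$. Take this conditional expectation, move $2\eta_tE_t$ to the left, and take full expectations. ∎

## B. Close to Optimal Step Sizes

*Proof of Lemma 4.* The upper bound follows from Lemma 3 with $\theta=1$, because $D(t)=o(C(t))$.

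For the lower bound, put $\ell(s)=KC(s)/(2h)=K\eta_s^h/(\beta h)$, and choose $T\ge3$ with $\ell(T)\le x_0$. We show by induction that $x_t\ge\ell(t+T)$. If this holds at $t$, then with $s=t+T$,

$$x_{t+1}\ge\ell(s)-K\big[\gamma_t^{2-h}\eta_s^h-\gamma_t^2\big]\ge\ell(s)-K\eta_s^2/4.$$

Indeed, the bracket is nonpositive if $\gamma_t\ge\eta_s$, and otherwise it is at most $\gamma_t\eta_s-\gamma_t^2\le\eta_s^2/4$.

Since $s\ge3$, we have $\eta_{s+1}\ge\frac34\eta_s$. By (5), $\ell(s)-\ell(s+1)\ge K\eta_{s+1}^2/2\ge K\eta_s^2/4$. Thus $x_{t+1}\ge\ell(s+1)$, which completes the induction. Finally, $C(t+T)/C(t)\to1$. ∎

## C. The Printed Constants

This section is not used in the proof of Theorem 1.

### C.1. The Factor $1/h$

**Lemma 5.** *Fix $h\in(0,1/5]$ and $\beta,L,\Delta>0$. For each large integer $T$, there is a problem satisfying Assumptions 1–5 and (2), with $N=0$ and $r=\infty$, on which the step size (4) gives*

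$$Y_T\ge\frac{C(T)}{4h},\qquad\frac1T\sum_{i=T+1}^{2T}E_i\ge\frac{1}{240h}\cdot\frac{C(T)}{T\eta_{2T}}.$$

*For these problems, $B\,D(T)=o(C(T))$ as $T\to\infty$.*

*Proof.* Take $d=1$ and

$$f(w;\xi)=\frac\epsilon2w^2,\qquad\epsilon=\frac{\beta\eta_T^{1-h}}{10},\qquad w_0=\sqrt{\frac{C(T)}{2h}},\qquad\mathcal B=[-w_0,w_0].$$

For large $T$ we have $\epsilon\le\min\{L,1/\eta_0\}$. So $f$ is $L$-smooth, and the iterates $w_i=w_0\prod_{j<i}(1-\epsilon\eta_j)$ stay in $\mathcal B$.

Let $\omega$ be given by (3). Since $F(w_0)=\eta_T/(20h)\ge h\eta_T$, we have $\omega(F(w_0))\ge\eta_T^h/(\beta h)=w_0^2$. For $|\lambda|\le1$ it follows that

$$\omega(F(\lambda w_0))=|\lambda|^{2h}\omega(F(w_0))\ge(\lambda w_0)^2.$$

Hence $F$ is $\omega$-convex over $\mathcal B$.

As $T\to\infty$,

$$\epsilon\sum_{j<T}\eta_j\sim\epsilon\,\frac{2-h}{1-h}\,T\eta_T\longrightarrow\frac1{5(1-h)}\le\frac14.$$

The step sizes decrease, and $w_i\ge w_0(1-\epsilon\sum_{j<i}\eta_j)$. So $w_T\ge(\frac34-o(1))w_0$, and $w_i\ge(\frac12-o(1))w_0$ for all $i\le2T$.

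The first estimate gives $Y_T\ge(\frac9{32}-o(1))C(T)/h$, which proves the first claim. The second gives $E_i\ge(1-o(1))\eta_T/(80h)$. This proves the second claim, because

$$\frac{C(T)}{T\eta_{2T}\,\eta_T}\longrightarrow(2-h)\,2^{1/(2-h)}<3.$$

Finally, $B$ stays bounded and $D(T)=o(C(T))$. ∎

In these examples $A=e^{\eta_0}$. For large $L$, both the printed and the corrected offset give $\eta_0\le1/5$, so that $A<5/4$. The first bound in (10) then fails for every $h\le1/5$, and the second fails for every $h\le1/300$.

### C.2. The Offset $\Delta$

Take $h=1/2$, $\beta=r=1$, $L=108$, $f(w;\xi)=54w^2$ and $\mathcal B=\mathbb R$. Let $\omega(x)=4\sqrt x$ for $x\le1$ and $\omega(x)=2+2x$ for $x>1$. Then (2) holds, and $F$ is $\omega$-convex because $\omega(x)\ge x$.

The printed offset is $\Delta=288$. It gives $\eta_0=1/36$, so $w_1=-2w_0$ and $Y_1=4Y_0$. However, (10) bounds $Y_1$ by at most $Y_0$ plus a constant independent of $w_0$, with or without the factor $1/h$. This is false for large $w_0$.

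The offset affects only the lower order terms.

**Corollary 1.** *Drop condition (7) from Theorem 1 and allow any $\Delta>0$. Then (8) and (9) hold for all large $t$, with some finite constant in place of $B$. If $h\ge1/2$, then $A_h$ may in addition be replaced by any number larger than $2N+1$.*

*Proof.* In the notation of supplemental material A, $\sqrt{Y_{t+1}}\le(1+L\eta_t)\sqrt{Y_t}+\eta_t\|g_*\|$. So every $\mathbb E[Y_t]$ is finite.

Start the induction at a time $t_0$ with $\eta_{t_0}\le\min\{1/(2L),r\}$. This amounts to using the offset $\Delta+t_0$. In the original time index, $C$ is unchanged and $D$ is divided by $D(t_0)$. We obtain (8) for $t\ge t_0$, and (9) follows by the same summation as before.

If $h\ge1/2$, Lemma 2 with $\eta=\eta_t/4$ gives $2\eta_tE_t\ge m_tY_t-\eta_t^2/2$. By Lemma 1, we may then apply Lemma 3 from time $t_0$ with

$$\theta=1,\qquad K=\frac{N}{1-L\eta_{t_0}}+\frac12.$$

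The leading constant is $K/h\le2K$, and $2K\to2N+1$ as $t_0\to\infty$. ∎

## D. Related Works

The step size, the form of the bounds, the tangent to $\omega$ and the averaging window all come from [DNNP]. The coefficients in Lemma 1 appear in the constant step size analysis of Cortild et al. (2025).

Recurrences like that of Lemma 3 go back to Chung (1954). Verifying a guessed bound by induction is standard under strong convexity; see Nemirovski et al. (2009).

The closest argument is that of Jiang et al. (2024, Theorem 2.1 and Lemma 2.4(b)), who already use the tangent to a convex rate function and obtain the same constant $P$. Lemma 3 differs in two ways. It includes the initial error in the convex function, so no product remains to be estimated. It also uses $U(t+1)\ge K\eta_t^2$ to dispense with their condition $\theta m_0\le1$, which is not among the hypotheses of the theorem.

The same exponents occur in other settings. Johnstone & Moulin (2017) obtain the distance rate for the subgradient method under Hölderian growth with bounded subgradients. Ramdas & Singh (2012) determine minimax rates under a growth condition. Fatkhullin et al. (2022) analyze SGD under a related global Kurdyka-Łojasiewicz inequality.
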